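# How Much Can Attention Help? Fundamental Limits of Signal Recovery from Pooled Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical limits of the attention-pooling model of Seddik (2026). There, $N$ sequences are drawn from a fixed table of $V$ embeddings in $\mathbb R^d$ with class means $\pm\mu$, and each sequence is reduced to a weighted average. That work considers PCA and ranks attention weights by a Rayleigh quotient. Over all estimators the answer is different. With $d/V\to\delta$, the transition lies at $\|\mu\|^4/\delta+\Lambda=1$, where $\Lambda=\lim (N/V)\|\bar R-I\|_F^2$ and $\bar R$ is the positional correlation matrix averaged over positions of equal weight. Above this curve we give a polynomial-time estimator for every sign-symmetric label law. For long contexts and $N\ge V$, it does not even need the table. We prove matching impossibility results for tree-structured labels with distinct weights, and for ferromagnetic labels with arbitrary weights when $N/V$ is large. For tree-structured labels, no data-dependent, multi-head or multi-layer mechanism has a lower threshold than fixed distinct weights. When $\Lambda=\infty$ the transition disappears, and we find the exact Bayes-optimal alignment. On Markov labels, causal attention is then optimal at signal strengths where mean pooling makes recovery impossible, although their Rayleigh quotients have the same limit.

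## 1 Introduction

Attention (Vaswani et al., 2017) turns a sequence of embeddings into a weighted average. How much of a latent signal survives this operation, and which weights preserve the most?

Seddik (2026) made the question precise with a fixed two-class embedding table and token classes that are correlated across positions. That paper analyses the top eigenvector of the pooled covariance. It recommends the weights $w$ that maximize $w^\top Rw/\|w\|^2$, where $R$ is the positional correlation matrix, and it lists data-dependent and multi-layer attention as open problems. The analysis of one estimator, however, cannot separate information destroyed by pooling from information the estimator fails to use.

In this work we optimize over estimators. Since the table is fixed, different sequences share tokens, and this is visible in the pooled vectors. Our contributions are: **(1)** a procedure that undoes the pooling without the table, and the exact fraction of signal energy it retains (Theorem 1); **(2)** a sharp recovery threshold, attained in polynomial time, that depends on the weights only through their ties (Theorems 2–3); **(3)** the exact optimal alignment when the total correlation diverges (Theorem 4); **(4)** the optimality of fixed distinct weights among all attention mechanisms (Theorem 5); and **(5)** an information-theoretic separation between causal attention and mean pooling (Section 5).

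**Related work.** Our threshold has the form of the one for the contextual stochastic block model, conjectured by Deshpande et al. (2018) and proved by Lu and Sen (2020). Their model is essentially the case of length-two sequences with an observed table. Gong et al. (2026) treat several graphs with covariates, and Du et al. (2026) give spectral methods for two-view models. Hypergraphs and planted factor graphs without covariates are studied by Pal and Zhu (2019), Mossel et al. (2024) and Fernandez et al. (2026). In our problem the hyperedges are partially ordered and may have polynomial size, and neither they nor the covariates need be observed.

Decoding pooled embeddings with a known table is compressed sensing (Arora et al., 2018). Without the table it is dictionary learning. We adapt the common-neighbour test of Arora, Ge and Moitra (2014); see also Chen et al. (2021) and Novikov and White (2022). Our estimator combines path sums (Massoulié, 2014), a form of colour coding (Hopkins and Steurer, 2017), and the weighting used in optimally weighted PCA (Hong et al., 2023). Duranthon et al. (2025) prove a statistical advantage of softmax attention in a supervised model. To our knowledge, optimal thresholds and alignments for pooled sequences over a fixed table were not known.

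## 2 Sequence Statistical Model

### 2.1 Embedding table and sequence data

The table is $E=\mu s^\top+Z\in\mathbb R^{d\times V}$. Here $Z$ has i.i.d. $\mathcal N(0,1)$ entries, $s$ is uniform among balanced vectors in $\{\pm1\}^V$, and $\mu=mu$ with $m>0$ fixed and $u$ uniform on the unit sphere.

Each of $N$ independent sequences draws labels $\xi\in\{\pm1\}^T$ from a law $p$ with $p(\xi)=p(-\xi)$ and $\mathbb E\xi\xi^\top=R$. Its tokens $x_t$ are then drawn independently and uniformly from $\{v:s_v=\xi_t\}$. With $e_v$ the standard basis of $\mathbb R^V$, the pooled data are
$$C=EA,\qquad A_n=\sum_{t=1}^T w_t\,e_{x_{n,t}}\quad(n\le N),$$
where $A_n$ is the $n$-th column of $A$. Positions of weight zero are deleted. A sequence is *repeat-free* if its $T$ tokens are distinct. We write $\alpha=w^\top Rw$ and $\kappa=\|w\|^2$.

Let $\bar p$ be the law of $\xi$ after a uniformly random permutation of positions that preserves $w$, and let $\bar R$ be its correlation matrix. Our main parameter is
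$$\Lambda_V(w)=\frac NV\,\|\bar R-I\|_F^2 .$$
Distinct weights give $\bar R=R$. Mean pooling replaces every off-diagonal entry of $R$ by their average.

**Assumption 1 (Growth rates).** Throughout, $d/V\to\delta$ and $d/N\to\gamma$ in $(0,\infty)$, $T\le V^{1/2-\epsilon}$ for a fixed $\epsilon>0$, and $\Lambda_V\to\Lambda\in[0,\infty]$. We put $c=\delta/\gamma=\lim N/V$.

Thus $T$, $p$ and $w$ may be fixed or may vary with $V$.

### 2.2 What the estimator observes

An estimator is a unit vector $\hat u$, and it may use $w$, $R$ and the scalar parameters. In the *frozen-table* setting it sees $(E,C)$, as does a user of a pretrained table. In the *blind* setting it sees only $C$. The *raw data* are $E$ together with all token sequences. The output of any attention mechanism, trained on these data or not, is a possibly randomized function of the raw data.

The *alignment* is $\mathbb E(\hat u^\top u)^2$. Recovery is *impossible* if it tends to zero for every estimator. Recovery is *efficient* if its liminf is positive for a polynomial-time estimator, with real arithmetic, linear programming and eigendecomposition as primitives.

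**Assumption 2 (Long contexts; used only in the blind setting).** The weights are positive, $\alpha/\kappa\to\varrho\in(0,\infty]$, and
$$\frac{w_{\max}}{\sqrt\kappa}=o\Big(\frac1{\log V}\Big),\qquad \frac{\Delta\, w_{\min}^2}{\kappa}\gg\sqrt{\frac{\log V}{V}},$$
where $\Delta$ is the minimum of $1$ and all nonzero values of $|\log(w_t/w_{t'})|$.

The displayed conditions hold for mean pooling when $T\gg\log^2V$, and for $w_t\propto T+t$ when $\log^3V\le T\le V^{1/5}$.

### 2.3 Label laws for the lower bounds

Consider marginals of finite zero-field Ising models with pair interactions, and their limits. Such a law is a *tree law* if the graph is a forest, with couplings of any sign. It is *ferromagnetic* if all couplings are nonnegative. Tree laws include symmetric binary Markov chains, their noisy versions, and the prefix model of Seddik (2026).

## 3 Main Results

### 3.1 What pooling retains

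**Theorem 1 (Undoing the pooling).** With probability tending to one, the following can be computed in polynomial time.

**(a)** In the frozen-table setting: the matrix $A$.

**(b)** In the blind setting under Assumption 2, up to a relabelling of tokens: all repeat-free columns of $A$, and $EP$, where $P$ is the orthogonal projection on their span.

In case (b),
$$\frac{\|Ps\|^2}{V}\to\omega:=\frac{c\varrho}{c\varrho+(1-c)_+}\quad\text{in probability.}\tag{1}$$

*Proof.* See Appendix B.

A repeat-free column lists the tokens of a sequence and reveals their positions up to ties in $w$. This is why $\bar R$ appears. The Rayleigh quotient $\varrho$ enters (1) only when there are fewer sequences than vocabulary items.

### 3.2 The phase transition

**Theorem 2 (Efficient recovery).** Let $m^4/\delta+\Lambda>1$. For every label law, recovery is efficient:

**(a)** in the frozen-table setting;

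**(b)** in the blind setting under Assumption 2, if $c\ge1$ or $\Lambda>1$;

**(c)** in the blind setting with $T$, $p$ and $w>0$ fixed, if $c\ge c_0$. Here $c_0$ depends only on $m$, $\delta$ and positive lower bounds for $m^4/\delta+\Lambda-1$ and $\alpha/\kappa$.

*Proof.* See Appendix C.

**Theorem 3 (Impossibility).** Let $m^4/\delta+\Lambda\le1$. Recovery is impossible, with or without the table, in each of these cases:

**(i)** $p$ is a tree law and the weights are distinct;

**(ii)** $p$ is ferromagnetic, the weights are arbitrary, and $c\ge256$;

**(iii)** $p$ is ferromagnetic, $w$ is mean pooling, $T\to\infty$, and $c\ge3$.

In case (i), recovery is impossible even from the raw data.

*Proof.* See Appendix D.

The critical signal strength is therefore $m^4=\delta(1-\Lambda)_+$. At $\Lambda=0$ this is the classical transition of the table alone (Baik et al., 2005). Token co-occurrences lower it, and remove it once $\Lambda\ge1$.

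### 3.3 Optimal alignment

**Theorem 4 (Bayes-optimal alignment).** Let $\Lambda=\infty$, with any label law. In the blind setting under Assumption 2, the best possible alignment converges to
$$\frac{m^2}{m^2+\delta+(\gamma-\delta)_+/\varrho}.\tag{2}$$
For the frozen-table setting and for the raw data, it converges to $m^2/(m^2+\delta)$. Both limits are attained in polynomial time, and both remain upper bounds when $\Lambda<\infty$.

*Proof.* See Appendix E.

The case $\Lambda=\infty$ is typical for long contexts with distinct weights: it holds whenever neighbouring labels have correlation bounded away from zero.

**Remark 1.** The alignment formula of Seddik (2026) tends to $1$ as $\alpha/\kappa\to\infty$, which exceeds the bound $m^2/(m^2+\delta)$. The covariance used there omits the class averages of the columns of $Z$, whose norms are of order one. We rely on none of that paper's spectral formulas.

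## 4 Optimal Attention Weights

**Theorem 5 (Distinct weights are optimal).** Among weights with no zero entry, $\Lambda_V$ is largest for distinct weights and smallest for mean pooling. Now take distinct nonzero weights, in the frozen-table setting or in the blind setting with Assumption 2 and $c\ge1$.

**(a)** For a tree law, either recovery is efficient, or it is impossible from the output of every attention mechanism.

**(b)** For any label law with $\|R-I\|_F\to\infty$, no attention mechanism allows a larger limiting alignment.

*Proof.* The matrix $\bar R-I$ is the orthogonal projection of $R-I$ on the matrices invariant under permutations preserving $w$. This subspace is largest for distinct weights and smallest for equal weights. Part (a) follows from Theorems 2 and 3(i), and part (b) from Theorem 4. ∎

If $R$ has positive entries and constant row sums, as for a homogeneous ferromagnetic ring, its top eigenvector is constant. Maximizing the Rayleigh quotient then selects mean pooling, which *minimizes* $\Lambda$. The quotient is the right criterion in a different regime: for $c<1$ and $\Lambda=\infty$, the optimal alignment (2) increases with $\varrho$.

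## 5 A Particular Case: Causal Self-Attention

Seddik (2026) obtains the following limiting weights for parameter-free causal attention, with $\mathcal H_n$ the harmonic numbers:
$$w_1=\frac{1+\mathcal H_{T-1}}T,\qquad w_t=\frac{\mathcal H_{T-1}-\mathcal H_{t-1}}T\quad(t\ge2).$$

**Proposition 1 (Separation from mean pooling).** Let the labels form a Markov chain with $R_{tt'}=\theta^{|t-t'|}$, $0<\theta<1$. Let $c\ge3$ and $\log^3V\le T\le V^{1/9}$. Harmonic weights and mean pooling both have $\varrho=(1+\theta)/(1-\theta)$. In the blind setting:

**(a)** with harmonic weights, alignment $m^2/(m^2+\delta)$ is attained efficiently for every $m>0$;

**(b)** with mean pooling, recovery is efficient if $m^4>\delta\big(1-4c\theta^2/(1-\theta)^2\big)$ and impossible otherwise.

*Proof.* See Appendix F.

The causal mask helps here because it gives each position its own weight, so the pooled vector records which tokens were adjacent.

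## 6 Numerical Examples

These values are evaluations of the limiting formulas, not simulations.

**Markov labels.** Take $\delta=1$, $\gamma=1/4$ and $\theta=0.1$. Mean pooling has threshold $m\approx0.946$. At $m=0.9$ its optimal alignment is $0$, while harmonic weights give about $0.448$.

**Prefix labels.** Take $T=10$, three equal labels, seven independent ones, and $c=1.25$, as in the experiments of Seddik (2026). Harmonic weights give $\Lambda=7.5$, so with a frozen table every $m>0$ is recoverable.

## 7 Conclusion

With a fixed table, attention affects recovery in two ways. Its ties determine how much order information survives, and this sets the threshold. Its Rayleigh quotient determines how much signal energy survives when the table is hidden and $N<V$.

**Extensions and open problems.** We have not determined: *(i)* the exact blind threshold when $c<1$ and $\Lambda\le1$, or at fixed $T$ and a given finite $c$; *(ii)* the information-theoretic threshold outside the cases of Theorem 3, where higher-order label correlations may lower it; *(iii)* the optimal alignment above the threshold when $\Lambda<\infty$; *(iv)* what is efficiently achievable for $T\gg\sqrt V$, where most pairs of sequences share a token.

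## Appendix A. Conventions

Rescale $w$ so that $\kappa=1$. Put $c_V=N/V$ and $f=\|\bar R-I\|_F$. Shuffling tied positions does not change $A$, so in Appendices B and C we take $\xi\sim\bar p$. When analysing an estimator we condition on $(u,s)$, and $A$ is then independent of $Z$. "W.h.p." means with probability tending to one.

Let $\hat{\mathbf 1}=\mathbf 1/\sqrt V$ and $\hat s=s/\sqrt V$. Let $\Pi_\pm$ project on the zero-sum vectors supported on class $\pm$, and put $\Pi_0=\Pi_++\Pi_-$. We use three facts about a single sequence.

**Decomposition.** With $b_t=\Pi_0e_{x_t}$,
$$e_{x_t}=b_t+V^{-1/2}(\hat{\mathbf 1}+\xi_t\hat s).\tag{3}$$
Given $\xi$, the $b_t$ are independent and centred, with norm at most $1$ and covariance $(2/V)\Pi_{\xi_t}$. Given $\xi$, each $x_t$ takes any value with probability at most $2/V$. Unconditionally it is uniform.

**Repeats.** Let $X=[e_{x_1},\dots,e_{x_T}]$. Then $\nu=\|X\|^2$ is the largest multiplicity of a token. Write $\mathrm{rep}=\{\nu\ge2\}$. Since $\nu^21_{\rm rep}\le2\,\#\{(t,t'):t\ne t',\,x_t=x_{t'}\}$,
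$$\mathbb E[\nu^21_{\rm rep}\mid\xi]\le4T^2/V=o(1).\tag{4}$$

**Symmetry.** The law of a sequence is invariant under permutations of the vocabulary that preserve or swap the classes. A symmetric matrix with this invariance that annihilates $\mathbf 1$ has the form $a\Pi_0+a'\hat s\hat s^\top$.

## Appendix B. Undoing the Pooling (Theorem 1)

### B.1 Decoding

**Step 0: Frozen table.** Gaussian singular value bounds and a union bound over supports show that the restricted isometry constant of $Z/\sqrt d$ of order $2T$ is $O(\sqrt{T\log V/d})=o(1)$ w.h.p. The term $\mu s^\top$ changes it by $O(\sqrt{T/d})$. When this constant is below $\sqrt2-1$, $\ell_1$ minimization recovers every $T$-sparse vector (Candès, 2008). This proves (a).

**Step 1: Which sequences intersect.** Put $k=\lceil2/\epsilon\rceil$, $\pi=2T^2/V$ and $D=NT/V$. Assumption 2 forces $T\gg\log^2V$. W.h.p.:

- no token occurs four times in a sequence;
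- no two sequences share $k$ tokens;
- no $k$ sequences share two tokens.

Indeed, the failure probabilities are at most $O(T^4/V^2)$, $N^2\pi^k$ and $V^2N^k(2T/V)^{2k}$. In particular $\|A_n\|^2\le3$. Since also $|s^\top A_n|\le\sqrt T$, Gaussian concentration gives w.h.p.
$$\max_{n,l}\big|C_n^\top C_l/d-A_n^\top A_l\big|=O\big(\sqrt{\log V/V}\big).\tag{5}$$
Intersecting sequences have $A_n^\top A_l\ge w_{\min}^2$, and disjoint ones have $A_n^\top A_l=0$. Thresholding therefore identifies all intersecting pairs.

**Step 2: Common neighbours.** Let $\mathcal K_v$ be the set of sequences containing $v$. Its expected size is $(1-o(1))D$, so Chernoff's bound gives $|\mathcal K_v|\ge0.9D$ for all $v$ w.h.p.

Condition on a set $\mathcal S$ of $k$ or $k+1$ sequences that have no common token and pairwise share fewer than $k$ tokens. At most $k^3$ tokens occur in two or more of its members; call them shared. Consider another sequence that intersects every member.

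- If it contains no shared token, at least $k$ of its positions hit tokens of $\mathcal S$. This has probability at most $((k+1)\pi)^k=O(V^{-4})$.
- Otherwise one position hits a shared token and a second position hits a token of $\mathcal S$. This has probability at most $(2k^3T/V)(k+1)\pi$.

Both probabilities are $o(T/V)$. Hence more than $D/10$ such sequences exist with probability at most $2^{-D/10}$, and a union bound covers all $\mathcal S$. The same argument, with probability $(2T/V)\pi$, gives a second fact w.h.p.: for all $v$ and $n\in\mathcal K_v$, at most $D/10$ other members of $\mathcal K_v$ share a second token with $n$.

**Step 3: Supports and weights.** By Step 2, a set of $k$ or $k+1$ sequences has a common token exactly when at least $D/2$ other sequences intersect all its members. For a $k$-set that passes this test, the common token $v$ is unique. Testing its one-element extensions gives $\mathcal K_v$. We thus obtain the support of $A$ up to row order. The repeat-free columns are those with $T$ nonzero entries.

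For a repeat-free $n\in\mathcal K_v$, Step 2 lets us choose $l,l'\in\mathcal K_v$ so that any two of $n,l,l'$ share only $v$. Then
$$A_{vn}^2=\frac{(A_n^\top A_l)(A_n^\top A_{l'})}{A_l^\top A_{l'}}.\tag{6}$$
By (5) and Assumption 2, we can evaluate this with relative error $o(\Delta)$. Rounding to the nearest weight on a logarithmic scale is exact. If $A'$ and $C'$ consist of the repeat-free columns, then $EP=C'(A')^+$, where $+$ denotes the pseudo-inverse.

### B.2 The retained signal energy

**Lemma 1.** Under Assumption 2, let $P$ project on the span of either all columns of $A$ or its repeat-free columns. Then $\|P\hat s\|^2\to\omega$ in probability.

*Proof.* Adding columns increases $\|P\hat s\|$, and $\omega\to1$ as $c\uparrow1$. So assume $c<1$. Let $\iota$ indicate that a sequence is retained. By (4), only $o_P(V)$ sequences are dropped. By (3), a column of $A$ equals
$$b+V^{-1/2}[\hat{\mathbf 1},\hat s]\,\Omega\,\upsilon,$$
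where
$$b=\sum_tw_tb_t,\qquad \Omega=\mathrm{diag}(\mathbf 1^\top w,\sqrt\alpha),\qquad \upsilon=(1,\,w^\top\xi/\sqrt\alpha)^\top.$$
We have $\mathbb E\upsilon\upsilon^\top=I_2$, $\mathbb E[b\mid\xi]=0$ and $\mathbb Ebb^\top=\Pi_0/V$. Let $\Theta_n$ and $Y_n$ collect the vectors $b$ and $\upsilon$ of the retained sequences among the first $n$. Let $Q_n$ project on the orthogonal complement of the columns of $\Theta_n$ within the range of $\Pi_0$. Below, $b,\upsilon,\iota$ belong to sequence $n+1$.

**Step 1: Distance to the previous span.** The variable $\mathrm{tr}\,Q_n(\Pi_+-\Pi_-)$ has mean zero by symmetry. Changing one sequence changes it by at most $2$. By McDiarmid's inequality it is $O(V^{2/3})$ for all $n$ w.h.p. Thus, given the past and $\xi$,
$$\mathbb E\|Q_nb\|^2=\frac2V\sum_tw_t^2\,\mathrm{tr}(Q_n\Pi_{\xi_t})=\frac{\mathrm{tr}\,Q_n}V+o(1).$$

We use Talagrand's (1996) inequality in the following form. Let $\mathsf Z$ be the norm of a sum of independent centred vectors of norm at most $U$, and let the covariance of the sum have norm at most $\sigma^2$. Then, for an absolute constant $C_0$,
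$$\mathbb P(|\mathsf Z-\mathbb E\mathsf Z|>\tau)\le C_0\exp\Big(-\frac{\tau^2}{C_0(\sigma^2+U\,\mathbb E\mathsf Z+U\tau)}\Big).$$
Here $U=w_{\max}=o(1/\log V)$ and $\sigma^2=2/V$. So w.h.p. $\|Q_nb\|^2=\mathrm{tr}\,Q_n/V+o(1)$ for all $n<N$. Since $\mathrm{tr}\,Q_n\ge V-2-n$, these distances are positive. The columns of $\Theta_N$ are therefore linearly independent, and
$$V\|Q_nb\|^2=(1+o(1))(V-n)\quad\text{uniformly in }n<N.\tag{7}$$

**Step 2: A two-dimensional recursion.** Put
$$\Xi_n=I_2+V^{-1}Y_n\Theta_n^+(Y_n\Theta_n^+)^\top,\qquad \zeta=\upsilon-Y_n\Theta_n^+b.$$
On the event (7), block inversion gives
$$\Xi_{n+1}=\Xi_n+\frac{\iota\,\zeta\zeta^\top}{V\|Q_nb\|^2}.$$
Given the past, $\mathbb E\zeta\zeta^\top=\Xi_n$.

Stop when $\|\Xi_n\|$ first exceeds $2/(1-c)$. Before then, each row $a$ of $Y_n\Theta_n^+$ has $\|a\|^2=O(V)$. By (4) and symmetry, $\mathbb E[\|\upsilon\|^21_{\rm rep}]=o(1)$ and $\|\mathbb E[bb^\top1_{\rm rep}]\|=o(1/V)$. Hence $\mathbb E[\iota\zeta\zeta^\top]=\Xi_n+o(1)$.

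Next, $\mathbb E\|\upsilon\|^4=O(T)$. Also $\mathbb E[(a^\top b_t)^2\mid\xi]=O(1)$ and $(a^\top b_t)^2=O(V)$, so $\mathbb E(a^\top b)^4=O(1+w_{\max}^2V)$. Thus $\mathbb E\|\zeta\|^4=o(V)$. The stopped martingale with increments $(\iota\zeta\zeta^\top-\mathbb E[\iota\zeta\zeta^\top])/(V-n)$ therefore has total variance $o(1)$. Doob's inequality and (7) give, uniformly up to and including the stopping time,
$$\Xi_n=I_2+\sum_{j<n}\frac{\Xi_j}{V-j}+o_P(1).$$
By Gronwall's lemma, $\Xi_n=(1-n/V)^{-1}I_2+o_P(1)$. So w.h.p. we never stop, and $\Xi_N-I_2\to\frac c{1-c}I_2$.

**Step 3: Least squares.** With $e_2=(0,1)^\top$,
$$1-\|P\hat s\|^2=\min_a\big\{\|\Theta_Na\|^2+\|e_2-V^{-1/2}\Omega Y_Na\|^2\big\}=e_2^\top\big(I_2+\Omega(\Xi_N-I_2)\Omega\big)^{-1}e_2 .$$
Bound $\Xi_N-I_2$ above and below by $(\frac c{1-c}\pm o_P(1))I_2$. Since inversion reverses the semidefinite order, the right side tends to $(1+c\varrho/(1-c))^{-1}=1-\omega$. ∎

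## Appendix C. Efficient Recovery (Theorem 2)

Our estimators do not depend on how tokens are labelled. Decoding is exact w.h.p., so we may analyse them with the true columns of $A$.

### C.1 A matrix correlated with $ss^\top$

Put $\lambda=\min(\Lambda,1)$, $K=(\bar R-I)/\max(1,\Lambda_V)$ and $\Pi=I-\hat{\mathbf 1}\hat{\mathbf 1}^\top$. To each sequence attach
$$J=\Pi XKX^\top\Pi.$$
The matrix $K$ is invariant under permutations of tied positions. So for a repeat-free sequence, $J$ is a function of its column of $A$.

Split the sequences into $B$ batches of size $n=(1+o(1))N/B$. Let $H_i$ be the sum of $J$ over the repeat-free sequences in batch $i$. For a word $\mathbf i=(i_1,\dots,i_k)$ write $H_{\mathbf i}=H_{i_1}\cdots H_{i_k}$, with $H_\emptyset=I$. Define
$$\Gamma=\sum_{\mathbf i\text{ with distinct letters}}H_{\mathbf i},\qquad \chi_B=\sum_{k=0}^B\frac{B!}{(B-k)!}\Big(\frac\lambda B\Big)^k.$$
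Then $\Gamma$ is symmetric, and $\chi_B\uparrow1/(1-\lambda)\in[1,\infty]$ as $B\to\infty$.

**Lemma 2.** For fixed $B$,
$$\hat s^\top\Gamma\hat s\to\chi_B\text{ in probability},\qquad \mathbb E\|\Gamma\|_F^2\le(\chi_B+o(1))V,\qquad \mathbb E\|\Gamma\hat s\|^2=O(1).$$
For $c\ge1$, the last limsup is bounded in terms of $B$ alone. If $\Lambda=\infty$ and $B=1$, then $\|H_1\hat s-\hat s\|=o_P(1)$ and $\|H_1\|_F^2=o_P(V)$.

*Proof.* From the definition of $K$ and $\|\bar R\|\le1+f$,
$$c_V\,\mathbb E\,\xi^\top K\xi\to\lambda,\qquad c_V\|K\|_F^2=\min(\Lambda_V,\Lambda_V^{-1}),\qquad \|K\|_F\|\bar R\|\le c_V^{-1/2}+c_V^{-1}.$$
Hence $c_V\mathbb E\|K\xi\|^2\le c_V\|K\|_F^2\|\bar R\|\le1+c_V^{-1/2}$. The left side tends to zero if $\Lambda=\infty$.

**Step 1: Repeats are negligible.** By symmetry, $\mathbb E[J1_{\rm rep}]$ and $\mathbb E[J^21_{\rm rep}]$ have the form $a\Pi_0+a'\hat s\hat s^\top$. We show that each has trace $o(1)$ and $a'=o(1/V)$, and hence norm $o(1/V)$.

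For the second matrix, use (4) with $\|J\|_F\le\nu\|K\|_F$ and $\|J\hat s\|^2\le\nu\|K\xi\|^2/V$.

For the first, $\mathrm{tr}\,J=\sum_{t\ne t'}K_{tt'}(1\{x_t=x_{t'}\}-1/V)$, so $\mathbb E|\mathrm{tr}\,J|\le3T\|K\|_F/V$. If $T_\pm$ count the two labels, then
$$\mathbb P(\mathrm{rep}\mid\xi)=1-\prod_{i<T_+}\Big(1-\frac{2i}V\Big)\prod_{i<T_-}\Big(1-\frac{2i}V\Big)=\pi_0+O\big((\mathbf 1^\top\xi)^2/V\big),$$
where $\pi_0=o(1)$ is the value at the most balanced counts. Since $|\xi^\top K\xi|\le T\|K\|$ and $\mathbb E(\mathbf 1^\top\xi)^2\le T\|\bar R\|$, we get $Va'=\mathbb E[\xi^\top K\xi\,1_{\rm rep}]=o(1)$.

Let $H^{\rm rep}$ be the sum of $J1_{\rm rep}$ over a batch. By independence, $\|\mathbb E(H^{\rm rep})^2\|=o(1)$.

**Step 2: One batch.** By (3),
$$H=W+h\hat s^\top+\hat sh^\top+\vartheta\,\hat s\hat s^\top-H^{\rm rep},$$
where $W$, $h$ and $\vartheta$ are the sums over the whole batch of
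$$\sum_{t\ne t'}K_{tt'}b_tb_{t'}^\top,\qquad V^{-1/2}\sum_t(K\xi)_tb_t,\qquad V^{-1}\xi^\top K\xi .$$
The variance of $\vartheta$ is $O(T^2/V)$, so $\vartheta\to\lambda/B$ in $L^2$. Also $\mathbb Ehh^\top\preceq2nV^{-2}\,\mathbb E\|K\xi\|^2\,I$.

Choose orthonormal bases of the ranges of $\Pi_+$ and $\Pi_-$, and let $\varepsilon_a$ be the class of basis vector $a$. In this basis $W$ is centred, and
$$\mathbb EW_{ab}W_{a'b'}=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\,\frac n{V^2}\sum_{t\ne t'}K_{tt'}^2(1+\varepsilon_a\varepsilon_b\bar R_{tt'}).\tag{8}$$
Summing gives $\|\mathbb EW^2\|=c_V\|K\|_F^2/B+o(1)\le\lambda/B+o(1)$. Consequently
$$\|\mathbb EH^2\|=O(1),\qquad \mathbb E\|H-W\|_F^2=o(V),\qquad \mathbb E\|H\hat s-(\lambda/B)\hat s-h\|^2=o(1).\tag{9}$$
The first bound is an absolute constant for $c\ge1$. The claims for $\Lambda=\infty$ follow, since then $\|K\|_F\to0$ and $\mathbb E\|h\|^2\to0$.

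**Step 3: Products.** For independent symmetric matrices $Y_i$, integrating the outer factors first gives
$$\mathbb E\|Y_1\cdots Y_k\hat s\|^2\le\prod_i\|\mathbb EY_i^2\|,\qquad \mathbb E\|Y_1\cdots Y_k\|_F^2\le\mathbb E\|Y_j\|_F^2\prod_{i\ne j}\|\mathbb EY_i^2\|.$$
The first inequality bounds $\mathbb E\|\Gamma\hat s\|^2$. The second, with (9) and telescoping, gives $\mathbb E\|H_{\mathbf i}-W_{\mathbf i}\|_F^2=o(V)$.

The vector $a=H_{i_{k-1}}\cdots H_{i_1}\hat s$ is bounded in $L^2$ and independent of batch $i_k$. Since $\|\mathbb Ehh^\top\|=O(1/V)$, (9) gives $a^\top H_{i_k}\hat s=(\lambda/B)a^\top\hat s+o_P(1)$. By induction, $\hat s^\top H_{\mathbf i}\hat s\to(\lambda/B)^k$.

Finally, $\mathbb E\|W_{\mathbf i}\|_F^2\le((\lambda/B)^k+o(1))V$, so it remains to bound $\mathbb E\,\mathrm{tr}(W_{\mathbf i}W_{\mathbf j}^\top)$ for $\mathbf i\ne\mathbf j$. This vanishes unless both words use the same $k$ letters. In that case each batch occurs exactly twice, and only the covariances (8) enter.

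Each of the $2^k$ resulting terms glues the sides of a $2k$-gon in pairs. By Euler's formula there are at most $k+1$ free indices, with equality only for a noncrossing pairing. Every pair joins the two words, so a noncrossing pairing forces $\mathbf i=\mathbf j$. Each covariance is $O(1/V)$, so the cross terms are $O(1)$. ∎

### C.2 Weighted PCA

**Lemma 3.** Fix $L,\tau>0$. Let $F$ be deterministic with
$$0\preceq F\preceq LI,\qquad\|F\|_F^2\le d,\qquad m^2s^\top Fs\ge(1+\tau)d.$$
Put $M=F(I+F)^{-1}$. W.h.p., uniformly in $F$, the top eigenvector $\hat u$ of $EME^\top$ satisfies $|\hat u^\top u|\ge\tau'$, where $\tau'>0$ depends only on $L,\tau,m,\delta$.

*Proof.* Rotate so that $u$ is the first basis vector. The first row of $E$ is $(ms+g)^\top$ with $g$ standard Gaussian. Let $G$ consist of the other rows, and put
$$a=M^{1/2}(ms+g)/\sqrt d,\qquad \mathcal W=M^{1/2}G^\top GM^{1/2}/d.$$
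The top eigenvalue $\ell$ of $EME^\top/d$ equals that of $\mathcal W+aa^\top$.

It suffices to argue along subsequences. So assume that $d^{-1}\sum_i\delta_{\lambda_i(M)}\to\sigma$ and that the spectral measure of $M$ at $\hat s$ converges. Define
$$\phi(t)=\frac1t+\int\frac{x}{1-tx}\,d\sigma(x).$$
Since $\|F\|_F^2\le d$, we have $\phi'(t)\le1-t^{-2}<0$ on $(0,1)$. Hence $\phi(t)-\phi(1)\ge(1-t)^2/t$. Also $\phi(1)\le1+L/\delta$.

**Step 1: The noise.** The Gaussian comparison inequality (Gordon, 1985) gives, for compact $\mathcal X$ and independent standard Gaussian vectors $g_1,g_2$,
$$\mathbb P\Big(\max_{x\in\mathcal X}\|Gx\|\ge r\Big)\le2\,\mathbb P\Big(\max_{x\in\mathcal X}\big(\|g_1\|\|x\|+g_2^\top x\big)\ge r\Big).$$
Take $x=M^{1/2}v$ with $\|v\|=1$. Since $v^\top Mv+v^\top(I-M)v=1$, Cauchy–Schwarz bounds the second maximum by $(\|g_1\|^2+g_2^\top Fg_2)^{1/2}$. Therefore $\|\mathcal W\|\le\phi(1)+o_P(1)$.

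**Step 2: The outlier.** The deterministic equivalent for sample covariance matrices (Rubio and Mestre, 2011) states that, for nonreal $z$ and bounded $a$ independent of $G$,
$$a^\top(z-\mathcal W)^{-1}a-z^{-1}a^\top(I-t(z)M)^{-1}a\to0.$$
Here $t(z)\sim1/z$ is the Cauchy transform of the limiting spectrum of $GMG^\top/d$, and $\phi(t(z))=z$. By Step 1 and analytic continuation from large $z$, the convergence extends to real $z=\phi(t)$ with $0<t<1$.

Put $F_t=M(I-tM)^{-1}$, and note that $F_t\succeq F/(1+(1-t)L)$. Concentration in $g$ gives
$$z\,a^\top(z-\mathcal W)^{-1}a=\frac{m^2}d\,s^\top F_ts+z-\frac1t+o_P(1).$$
Choose $t<1$ with $t(1+\tau)>1+(1-t)L$. Then w.h.p. $a^\top(z-\mathcal W)^{-1}a>1$, which implies $\ell>\phi(t)$.

Finally, $\sqrt\ell\le|\hat u^\top u|\,\|a\|+\|\mathcal W\|^{1/2}$ and $\|a\|^2\le(m^2+1)/\delta+o_P(1)$. The gap between $\phi(t)$ and $\phi(1)$ gives the claim. ∎

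### C.3 Proof of parts (a) and (b)

Choose $B$ with $m^4\chi>\delta$, where $\chi=\chi_B$. Then choose $\tau\in(0,1/2)$ with
$$m^2\sqrt{\chi/\delta}\;\frac{1-2\tau}{\sqrt{1+\tau}}>1+2\tau.$$
By Lemma 2 and Markov's inequality, there is a constant $L$ such that, with probability at least $\tau/4$,
$$\|\Gamma\|_F^2\le(1+\tau)\chi V,\qquad\|\Gamma\hat s\|^2\le\tau L,\qquad\hat s^\top\Gamma\hat s\ge\chi-\tau.$$
Let $\varphi(x)=\min(\max(x,0),L)$. It satisfies $\varphi(x)^2\le x^2$ and $\varphi(x)\ge x-x^2/L$. Set
$$F=\Big(\frac d{(1+\tau)\chi V}\Big)^{1/2}\varphi(\Gamma).$$
On the above event, $F$ is bounded and positive semidefinite, $\|F\|_F^2\le d$, and $m^2s^\top Fs\ge(1+2\tau)d$. Lemma 3, applied conditionally on $A$, proves (a).

For (b), replace $F$ by $PFP$. This increases neither its operator norm nor its Frobenius norm, and it makes $EME^\top$ computable from $EP$. It changes $\hat s^\top F\hat s$ by at most $2\|F\|\,\|P\hat s-\hat s\|$. For $c\ge1$ this is $o_P(1)$ by Lemma 1.

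If $c<1$ and $\Lambda>1$, fix $\beta>0$ with $(1-\beta)\Lambda>1$. Build $P$ from the first $\beta N$ sequences and $F$ from the rest. By Lemma 1, $\hat s^\top P\hat s\to\omega'>0$. By symmetry, $\Pi_0P\hat s$ has second-moment matrix at most $\Pi_0/(V-2)$, and it is independent of $F$. Also $\mathbf 1$ is an eigenvector of $F$. Hence $\hat s^\top FP\hat s=\omega'\hat s^\top F\hat s+o_P(1)$. Since $F\succeq0$,
$$\hat s^\top PFP\hat s\ge\omega'^2\,\hat s^\top F\hat s-o_P(1).$$
Here $\lambda=1$, so $\chi_B\to\infty$, and a larger $B$ absorbs the factor $\omega'^2$. ∎

### C.4 Proof of part (c)

**Step 1: Decoding frequent tokens.** For fixed $T$, (5) still identifies the intersecting pairs. For a set of $j\le7$ sequences, let $r_v$ count those containing $v$. W.h.p. every such set satisfies
$$\sum_v(r_v-1)_+\le j,\tag{10}$$
because the expected number of violations is $O(V^j\cdot V^{-j-1})$.

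Four pairwise intersecting sequences must then have a common token: otherwise (10) allows at most five of their six pairs to intersect. Also, no three sequences share two tokens. Hence each $\mathcal K_v$ of size at least four consists of any four of its members and their common neighbours, and all these sets can be listed.

If $|\mathcal K_v|\ge7$ and $n\in\mathcal K_v$, evaluate (6) with three disjoint pairs $\{l,l'\}$. By (10), at most one evaluation involves a second shared token. The median therefore gives $A_{vn}^2+o(1)$.

**Step 2: A smaller vocabulary.** Reserve $\lfloor\sqrt c\,V\rfloor$ sequences. Let $\mathcal G$ be the set of tokens that occur in at least seven of them. Keep the other sequences that consist of $T$ distinct tokens of $\mathcal G$. Step 1 decodes their columns exactly. Build $\Gamma$ and $P$ from these columns, with vocabulary $\mathcal G$.

Put $\pi_*=\mathbb P(\mathrm{Poisson}(\sqrt c\,T)\le6)$. Then $T\pi_*\to0$ as $c\to\infty$, uniformly in $T$. By symmetry and bounded differences, deleting $O_P(\sqrt V)$ tokens from $\mathcal G$ leaves a balanced set $\mathcal G'$ of size $V'=(1-\pi_*+o_P(1))V$.

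A new sequence lies in $\mathcal G'$ with probability $(V'/V)^T$, whatever its labels. These sequences therefore form an instance of our model on $\mathcal G'$, with the same label law and with ratio $c'=(c-\sqrt c)(1-\pi_*)^{T-1}$. Let $\Gamma'$ be the statistic of this instance, extended by zeros. We normalize $K$ using $c'$ in both $\Gamma$ and $\Gamma'$.

W.h.p. every token occurs at most $\log V$ times. So the centring projections and the uncentred batch sums have absolute row and column sums $O(\log V)$. Their versions for $\mathcal G$ and $\mathcal G'$ differ by $O_P(\sqrt V\log V)$ in entrywise $\ell_1$ norm. Telescoping gives $\|\Gamma-\Gamma'\|_F^2=o_P(V)$ and $\|(\Gamma-\Gamma')\hat s\|=o_P(1)$.

The construction of $F$ in C.3 thus applies with $\Lambda$ replaced by $(c'/c)\Lambda$ and with $\chi=(1-\pi_*)\chi_B$. For large $c$, the constants $B,\tau,L$ depend only on $m$, $\delta$ and the margin above the threshold.

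**Step 3: The projection.** Let $s'$ be $s$ restricted to $\mathcal G'$. Summing over the $N'$ sequences in $\mathcal G'$, the vector
$$\frac{\sqrt{V'}}{\alpha N'}\sum_n(w^\top\xi_n)A_n$$
has mean $s'/\sqrt{V'}$ by (3), and mean squared deviation at most $1/(\alpha c')+o(1)$. The $O_P(1)$ sequences with repeats contribute $o_P(1)$, and all other terms lie in the range of $P$. Hence
$$\limsup\,\mathbb E\|P\hat s-\hat s\|^2\le2\pi_*+2/(\alpha c').$$
For $c\ge c_0$, Markov's inequality shows that $PFP$ satisfies the hypotheses of Lemma 3 with probability at least $\tau/8$. ∎

## Appendix D. Impossibility (Theorem 3)

We give the estimator $E$ and the token sequences with tied positions shuffled. These determine $C$, and they are the raw data when the weights are distinct. Note that $\Lambda<1$. For $S\subset[T]$ write $\xi_S=\prod_{t\in S}\xi_t$, and define
$$\Phi(q)=\sum_S(\mathbb E_{\bar p}\,\xi_S)^2q^{|S|}=\sum_j\Phi_jq^{2j},\qquad \psi(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}.$$
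Then $\Phi_0=1$ and $\Phi_1=f^2/2$. We show that recovery is impossible if, uniformly on $[-1,1]$,
$$c_V\log\Phi(q)\le\psi(q)-\tfrac12(1-\Lambda)q^2+o(1).\tag{11}$$

**Step 1: Second moment.** This step follows Lu and Sen (2020); the change of measure also appears in Du et al. (2026). Under a reference law $\mathbb Q$, let the tokens be i.i.d. uniform and let $E=Z$. The likelihood ratio $\mathcal L_{s,u}$ has one factor $\sum_S(\mathbb E_{\bar p}\,\xi_S)\prod_{t\in S}s_{x_t}$ per sequence, and a Gaussian factor. With $q=s^\top s'/V$ and $r=u^\top u'$,
$$\mathbb E_{\mathbb Q}\mathcal L_{s,u}\mathcal L_{s',u'}=\Phi(q)^Ne^{m^2Vqr}.$$
For two independent prior draws, each value of $q$ has probability
$$\binom{V/2}{V(1+q)/4}^2\Big/\binom V{V/2}\le(V+1)e^{-V\psi(q)},$$
and $r$ has density at most $\sqrt d\,(1-r^2)^{(d-3)/2}$. Since $m^4\le\delta(1-\Lambda)$,
$$-\tfrac12(1-\Lambda)q^2+m^2qr-\tfrac\delta2r^2\le0.$$
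Using (11) and $\log(1-r^2)\le-r^2-r^4/2$, we obtain for each $\tau>0$
$$\mathcal M:=\mathbb E\big[\Phi(q)^Ne^{m^2Vqr}1\{|r|>\tau\}\big]\le e^{-V(\delta\tau^4/4-o(1))}.$$
Let $\mathcal L$ be the prior average of $\mathcal L_{s,u}$. Under the true law, $\mathbb P(\mathcal L\le1/V)\le1/V$. So two posterior draws satisfy $|r|>\tau$ with probability at most $1/V+V\mathcal M\to0$. For every estimator,
$$\mathbb E(\hat u^\top u)^2\le\mathbb E\big\|\mathbb E[uu^\top\mid\text{data}]\big\|_F\le(\mathbb Er^2)^{1/2}\to0,$$
where $r$ is now the overlap of the posterior draws. It remains to verify (11).

**Step 2: Tree laws.** The Lee–Yang theorem states that a ferromagnetic law has $\mathbb Ee^{h\sum_t\xi_t}\ne0$ whenever $\mathrm{Re}\,h\ne0$. Substituting $z=\tanh h$ shows that the even polynomial $\mathbb E\prod_t(1+z\xi_t)$ has only imaginary zeros. As in Newman (1975a), we factor it:
$$\sum_S(\mathbb E\xi_S)z^{|S|}=\prod_{i\le T/2}(1+a_iz^2),\qquad a_i\ge0.\tag{12}$$
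On a forest, the spins are generated by independent edge signs with means $\theta_e$. The entrywise product of two independent copies has edge means $\theta_e^2\ge0$. It is therefore ferromagnetic, and its moments are $(\mathbb E\xi_S)^2$. For distinct weights, (12) thus applies to $\Phi$ itself, with $\sum_ia_i=f^2/2$. Hence $c_V\log\Phi(q)\le\Lambda_Vq^2/2$. Since $\psi(q)\ge q^2/2$, this proves (i).

**Step 3: Arbitrary weights.** Let the blocks of tied positions have sizes $T_b$, and let $b(t)$ be the block of $t$. Let $a_{\mathbf k}$ be the sum of $\mathbb E_p\xi_S$ over sets with $k_b$ elements in block $b$. Then
$$\Phi_j=\sum_{|\mathbf k|=2j}a_{\mathbf k}^2\Big/\prod_b\binom{T_b}{k_b}.$$
For a ferromagnetic law and even $|S|$, Griffiths' inequality and the Gaussian inequality of Newman (1975b) state that
$$0\le\mathbb E_p\xi_S\le\sum_{\text{pairings of }S}\ \prod_{\{t,t'\}}R_{tt'}.$$
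So $a_{\mathbf k}$ is at most the coefficient of $z^{\mathbf k}$ in $Q^j/j!$, where $Q(z)=\sum_{t<t'}R_{tt'}z_{b(t)}z_{b(t')}$.

For a homogeneous polynomial $g$, put $[g]^2=\sum_{\mathbf k}g_{\mathbf k}^2\prod_b k_b!\,T_b^{-k_b}$. After rescaling the variables, $[g]^2/(\deg g)!$ is the squared Frobenius norm of the symmetric tensor of $g$. Symmetrization is an orthogonal projection, so this quantity is submultiplicative. Moreover, for $k\le n$,
$$k!\,n^{-k}\le\binom nk^{-1}\le e^kk!\,n^{-k}.$$
These facts give $[Q]^2\le\Phi_1=f^2/2$ and
$$\Phi_j\le e^{2j}[Q^j/j!]^2\le\binom{2j}j4^{-j}(ef)^{2j}\le\tfrac38(ef)^{2j}\qquad(j\ge2).$$
For $c\ge256$ and large $V$, we have $c_Vf^2\le1$ and $f^2\le1/256$. Hence
$$c_V\log\Phi(q)\le\frac{\Lambda_Vq^2}2+\frac{3e^4q^4}{8(256-e^2)}\le\frac{\Lambda_Vq^2}2+\frac{q^4}{12}.$$
Since $\psi(q)\ge q^2/2+q^4/12$, this proves (ii).

**Step 4: Mean pooling.** Let $\sigma_j$ be the coefficient of $z^{2j}$ in (12), so that $\Phi_j=\sigma_j^2/\binom T{2j}$. Maclaurin's inequality gives $\sigma_j\le\frac{\sigma_1^j}{j!}\prod_{i<j}(1-2i/T)$. Therefore, for $1\le j\le T/2$,
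$$\Phi_j\le\binom{2j}j4^{-j}f^{2j}\prod_{i=1}^{j-1}\frac{(T-1)(T-2i)}{T(T-2i-1)}.$$
The product tends to $1$ for fixed $j$, and it is at most $\prod_{i=1}^{j-1}\frac{2i}{2i-1}\le j$. As $f^2\to\Lambda/c\le1/3$, dominated convergence gives $\Phi(q)\le(1-\Lambda q^2/c)^{-1/2}+o(1)$ uniformly. Thus
$$c_V\log\Phi(q)\le\frac{\Lambda q^2}2+\sum_{j\ge2}\frac{3^{1-j}q^{2j}}{2j}+o(1).$$
Since $3^{j-1}\ge2j-1$, (11) follows. This proves (iii). ∎

## Appendix E. Optimal Alignment (Theorem 4)

For the frozen table or the raw data, read $P=I$ and $\omega=1$ below.

**Step 1: Upper bound.** Reveal $s$ and all tokens. Then $C$ is equivalent to $EP$, with $P$ the projection on the span of all columns of $A$. A sufficient statistic for $u$ is
$$y=EPs/\|Ps\|=m\|Ps\|u+g,\qquad g\sim\mathcal N(0,I_d).$$
The posterior is invariant under rotations fixing $y$. So its second-moment matrix has eigenvalue at most $1/(d-1)$ on $y^\perp$, and no estimator beats $y/\|y\|$ by more than $1/(d-1)$. By Lemma 1, the alignment of $y/\|y\|$ tends to $m^2\omega/(m^2\omega+\delta)$. In the blind setting $\delta/\omega=\delta+(\gamma-\delta)_+/\varrho$, which gives (2).

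**Step 2: Attaining the bound.** Let $\Lambda=\infty$ and $B=1$. In the blind setting, now build $P$ from the repeat-free columns. Let $\mathcal U$ be spanned by the eigenvectors of $H_1$ with eigenvalue at least $1/2$. By Lemma 2,
$$\dim\mathcal U\le4\|H_1\|_F^2=o_P(V),\qquad\mathrm{dist}(\hat s,\mathcal U)\le2\|H_1\hat s-\hat s\|=o_P(1).$$
Let the columns of $O$ be an orthonormal basis of $P\mathcal U$, and put $\beta=O^\top s$. The vector $P\hat s$ is within $o_P(1)$ of $P\mathcal U$, so $\|\beta\|^2/V\to\omega$.

The matrix $EO=\mu\beta^\top+ZO$ is computable from $EP$. Given $A$, the matrix $ZO$ is standard Gaussian with $o_P(d)$ columns. Hence, in operator norm,
$$(EO)^\top EO/d=I+m^2\beta\beta^\top/d+o_P(1).$$
The top right singular vector of $EO$ is thus $\pm\beta/\|\beta\|+o_P(1)$. Its top left singular vector is proportional to $m\|\beta\|u+g+o_P(\sqrt d)$, with $g$ standard Gaussian. This estimator attains the bound of Step 1. ∎

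## Appendix F. Causal Attention (Proposition 1)

Delete the last position, whose harmonic weight is zero. Before rescaling,
$$\kappa\sim2/T,\qquad w_{\max}=O(\log T/T),\qquad w_{\min}=\frac1{T(T-1)}.$$
Also $w_t-w_{t+1}\ge1/(tT)$ and $w_{t+1}\le1/t$, so $\Delta\ge1/(2T)$. The displayed conditions of Assumption 2 therefore hold for $\log^3V\le T\le V^{1/9}$.

Since $\sum_t(w_t-w_{t+1})^2=O(T^{-2})=o(\kappa)$ and $w_{\max}^2=o(\kappa)$, we have $\sum_tw_tw_{t+j}/\kappa\to1$ for each fixed $j$. Dominated convergence gives $\varrho=\sum_{j\in\mathbb Z}\theta^{|j|}=(1+\theta)/(1-\theta)$. The same holds for mean pooling.

The harmonic weights are distinct, so $\Lambda_V\ge2c_V(T-2)\theta^2\to\infty$. Theorem 4 gives (a).

For mean pooling, every off-diagonal entry of $\bar R$ equals $(\alpha/\kappa-1)/(T-1)$. Hence $\Lambda=c(\varrho-1)^2=4c\theta^2/(1-\theta)^2$. Theorems 2(b) and 3(iii) give (b). ∎
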